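\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{When Is the Majority Silent?\\ The Indoctrination Game with Several Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limited-exposure indoctrination game of Ikan and Lagziel when opinions concern $d\ge2$ issues. The $n$ opinions are drawn independently from a density that is bounded above and below on a compact set with an interior ball condition. For large $n$, the debate has two phases. When exposure to opposing views is high enough, every equilibrium has $O(n^{(d-1)/(2d-1)})$ speakers, all near the boundary of the opinion space, and this order is attained on a ball. When exposure is low enough, every equilibrium has a number of speakers proportional to $n$. Both statements hold with probability tending to one. The first phase requires only an exposure between the most distant opinions that is exponentially small in $d$, whereas with a single issue it occurs at no limited exposure level. We also determine the limiting distribution of public opinion in two cases: throughout the first phase on a ball, and as exposure vanishes.
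\end{abstract}

\noindent \emph{JEL} classification numbers: C72; D72; D74.

\section{Introduction}

A public debate is a poor census. It records the views of those who found it worthwhile to speak, and they may be few and unrepresentative. On social media, for example, a small group of users produces much of the political content \citep{Mustafaraj}. One can attribute this to temperament, since some people enjoy arguing. Another possibility is that silence is strategic, so that people who differ only in their opinions divide into a few speakers and many listeners. In that case the number of speakers should depend on how the debate is organized, and in particular on how much people hear from those who disagree with them.

The \emph{indoctrination game} of \citet{IL} is well suited to this question. Each player pays to voice his opinion, and suffers from the average distance between that opinion and the ones he hears. A voice is discounted by a factor $\delta$, the \emph{exposure level}, for every unit of ideological distance that it travels. Ikan and Lagziel prove that when opinions lie on a line and $\delta=1$, only the two extremes are voiced. For $\delta<1$ they treat three equally spaced opinions, and find that the moderates speak, with a share that falls as exposure rises.

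Is the silent majority, then, a prediction of the model, or only of one parameter value? On a line it is the latter, because every opinion is voiced as soon as $\delta<1$ (Observation \ref{obs:line}). The goal of this paper is to show that with two or more issues the silent majority holds over a whole range of exposure levels, and gives way to broad participation when exposure is low. We consider $n$ opinions drawn independently from a density that is bounded above and below on a compact set $\Omega\subset\R^d$. The set has diameter $L$ and is a union of balls of radius $\rho$. Our three results concern all equilibria, and hold with probability tending to one as $n$ grows.

The first result, Theorem \ref{thm:high}, concerns high exposure. If $e^{-(d-1)/3}\le\delta^L<1$, then all speakers are near the boundary of $\Omega$ and their number is $O(n^{(d-1)/(2d-1)})$. This is $n^{1/3}$ for two issues, $n^{2/5}$ for three, and less than $\sqrt n$ for any fixed number of issues. The order is exact when $\Omega$ is a ball. The condition on $\delta$ weakens quickly with $d$. With ten issues, it suffices that the most distant opinions hear each other at five percent of full volume.

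The second and main result, Theorem \ref{thm:low}, concerns low exposure. If $\delta^{\rho}$ is below a constant that depends only on $d$, then a positive fraction of the population speaks. For uniformly distributed opinions, our lower bound on this fraction depends only on $d$. Thus, in a given society, exposure alone determines whether the debate is conducted by fewer than $\sqrt n$ people or by a number of order $n$.

The third result, Theorem \ref{thm:dyn}, describes what is heard, and what later generations come to believe when an equilibrium is played repeatedly. As exposure vanishes, both distributions approach the uniform distribution on $\Omega$, whatever the density of private opinions. Under high exposure on a ball, both approach the uniform distribution on the boundary sphere. This limit is the same throughout the high range, so a moderate reduction in exposure does nothing to the polarization of a large society.

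We do not describe the exposure levels between the two ranges, and we do not prove that a single critical level separates them.

\subsection{Relation to literature}

The game belongs to the family of contests in which losers care who wins, studied by \citet{Linster} and \citet{ER}. The closest work is \citet{IL}, from which we take the payoffs, the exposure technology and the intergenerational process. \citet{ORT} obtain meetings that are small and extreme from a fixed cost of attendance. Here there is no fixed cost, and low participation holds or fails according to exposure. Other strategic models of silence include \citet{Gaisbauer} and \citet{Sarkar}.

At $\delta=1$, the equilibrium conditions are those for maximizing the mean distance between two voiced opinions. This problem goes back to \citet{Bjorck}, and the support of the maximizer on a finite set is studied by \citet{Huntsman}. A related problem is maximum diversity, in which one minimizes $\iint e^{-|x-y|}$ over probability measures. \citet{LR} show that its solution on a Euclidean set of positive volume tends to the uniform distribution at large scales. \citet{Dajani} finds a transition in its support on disks and three-dimensional balls. These are the nearest analogues of our results on where the speakers are located. They concern the unique solution of a convex program. Our subject is $\delta<1$, where the equilibrium conditions are nonlinear in the efforts, and we have neither such a program nor uniqueness. Moreover, a limiting distribution does not reveal how many members of a finite population speak.

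The proofs adapt several known techniques. The covering argument in Theorem \ref{thm:high} follows the adaptive approximation of \citet{BS}, and the lower bound uses a discrepancy estimate of the kind proved by \citet{Beck}. Lemma \ref{lem:local} combines a De Giorgi iteration with the energy method for higher-order free boundary problems, as in \citet{Bernis}. Lemma \ref{lem:sample} is a one-sided version of the random sampling estimates of \citet{KS}.

\section{The game}

There are $n$ players with commonly known opinions $x_1,\dots,x_n\in\R^d$, not all equal. Each coordinate is a position on one issue, and $|\cdot|$ is the Euclidean norm. Player $j$ chooses an effort $e_j\ge0$. If $e_j>0$, we call him a \emph{speaker} and say that $x_j$ is \emph{voiced}. We represent a profile by the measure $\mu$ that places mass $e_j$ at $x_j$ for every $j$.

Fix an exposure level $\delta\in(0,1)$ and put $\lambda=\ln(1/\delta)$. Let $k(x)=e^{-\lambda|x|}$ and $b(x)=|x|e^{-\lambda|x|}$, and define
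\[
u(x)=\int k(x-y)\dd\mu(y),\qquad A(x)=\int b(x-y)\dd\mu(y),\qquad g=A-u^2 .
\]
We add a subscript, as in $g_\nu$, when the measure needs to be specified. A person with opinion $x$ hears a total volume $u(x)$, at an average distance $A(x)/u(x)$. The payoff of player $j$ is
\[
U_j=-e_j-\frac{A(x_j)}{u(x_j)},
\]
and the zero profile yields $-\infty$ to everyone. For $d=1$, these are the limited-exposure payoffs of \citet{IL}. By an equilibrium we mean a pure Nash equilibrium.

Unless stated otherwise, $d\ge2$ and the population is generated as follows. The \emph{opinion space} $\Omega\subset\R^d$ is compact, has diameter $L$ and volume $|\Omega|$, and is a union of closed balls of a common radius $\rho>0$. It need not be convex or connected. Opinions are drawn independently from a density $f$ on $\Omega$, where $0<f_{\min}\le f\le f_{\max}<\infty$. A statement holds \emph{with high probability} if its probability tends to one as $n\to\infty$, with $d,\Omega,f$ and $\delta$ fixed.

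The \emph{mesh} of a list of opinions is $\gamma=\max_{x\in\Omega}\min_j|x-x_j|$. It tends to zero in probability. A \emph{continuum equilibrium} is a nonzero finite measure on $\Omega$ with $g\le0$ on $\Omega$ and $g=0$ on its support.

\begin{obs}\label{obs:eq}
An equilibrium exists. A nonzero profile is an equilibrium if and only if $g\le0$ at every opinion and $g=0$ at every voiced opinion. For fixed $\Omega$ and $\delta$, every sequence of equilibria whose mesh tends to zero has a subsequence that converges weakly to a continuum equilibrium, with $u$ and $A$ converging uniformly on $\Omega$.
\end{obs}

\section{High exposure and the silent majority}

We begin with an elementary benchmark, which shows that a single issue cannot sustain silence.

\begin{obs}\label{obs:line}
If $d=1$ and $\delta<1$, then every opinion is voiced in every equilibrium.
\end{obs}

A second issue reverses this conclusion. Write $\alpha=\frac{d-1}{2d-1}$.

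\begin{theorem}\label{thm:high}
Suppose that $e^{-(d-1)/3}\le\delta^L<1$. There is a constant $C$, independent of $n$, such that for every $r>0$, with high probability, every equilibrium has the following properties.
\begin{enumerate}
\item[(i)] All speakers are within distance $r$ of the boundary of $\Omega$.
\item[(ii)] There are at most $Cn^{\alpha}$ speakers.
\item[(iii)] If $\Omega$ is a ball, there are at least $n^{\alpha}/C$ speakers.
\end{enumerate}
\end{theorem}

To see the intuition for (i), suppose that a moderate speaks, and so is indifferent at the margin. The people around him are, on average, farther than he is from any other speaker, by an amount proportional to $d-1$. Some of them therefore want to speak more, which is impossible in equilibrium. Limited exposure works against this force, with a strength that grows with $\lambda$. On a line the force is absent, so any limit on exposure prevails.

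The exponent comes from a balance. All speakers lie on the surface $g=0$. Describing this surface to precision $\eps$ takes on the order of $\eps^{-(d-1)/d}$ bits, and a given band of width $\eps$ contains about $n\eps$ people. The two numbers agree when both equal $n^\alpha$.

\begin{remark}
The hypothesis reads $\lambda L\le(d-1)/3$, and its dependence on $d$ is of the right order for (i). By Lemma \ref{lem:bound} below, every opinion is within $9d/\lambda$ of a speaker. Hence (i) fails on a ball once $\lambda L>18d$.
\end{remark}

\section{Low exposure and broad participation}

When exposure is low, distant speakers are barely heard, so every region of the opinion space needs speakers of its own. This alone is consistent with a number of speakers that stays bounded as $n$ grows, since a few representatives could speak for each region. Our main result shows that no equilibrium works this way.

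\begin{theorem}\label{thm:low}
There are constants $R_d,c_d>0$, depending only on $d$, such that if $\delta^\rho\le e^{-R_d}$, then with high probability every equilibrium has at least $c_d\,f_{\min}\,|\Omega|\,n$ speakers.
\end{theorem}

The proof uses four lemmas. Multiplying all opinions and efforts by $\lambda$ gives an equivalent game with $\lambda=1$, and we state the lemmas in these units. The first bounds the local volume of the debate.

\begin{lemma}\label{lem:bound}
Let $\lambda=1$, and let $\mu$ be an equilibrium or a continuum equilibrium. Then $\int e^{-|x-y|/2}\dd\mu(y)\le9de^{4d}$ for every $x\in\R^d$. Every $x$ with $g(x)\le0$ is within $9d$ of the support of $\mu$.
\end{lemma}

The second shows that almost everyone in a large region hears nearly the same volume.

\begin{lemma}\label{lem:flat}
For every $\eta>0$ there is $R=R(\eta,d)$ with the following property. Let $\lambda=1$, fix a continuum equilibrium, and let $B\subset\Omega$ be a ball of radius at least $R$. For all $x\in B$ outside a set of volume $\eta|B|$, the ball $B(x,1/\eta)$ lies in $B$, and $|u-d|\le\eta$ on it.
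\end{lemma}

The central step carries this evenness from the scale of exposure down to the distance between neighbouring individuals. Put $m=(d+1)/2$, let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(\R^d)$, and write $h_-=\max\{-h,0\}$. Functions in $H^m$ are continuous.

\begin{definition}
The opinions \emph{resolve} a set $D$ \emph{with error} $\tau>0$ if every $h\in H^m$ that is supported in $D$ and nonnegative at all opinions satisfies
\[
\int h_-\le\frac14\int|h|+\tau\|h\|_m .
\]
\end{definition}

\begin{lemma}\label{lem:local}
There are $\eta\in(0,1/5)$ and $c>0$, depending only on $d$, with the following property. Let $\lambda=1$, and consider an equilibrium with $|u-d|\le\eta$ on $B(x,1/\eta)$. If the opinions resolve $B(x,3)$ with error $\tau$, then $B(x,1)$ contains at least $c\tau^{-d/m}-1$ speakers.
\end{lemma}

\begin{lemma}\label{lem:sample}
Suppose that $f\ge f_0>0$ on a cube $Q_0$. With high probability, the opinions resolve $Q_0$ with error $C(nf_0)^{-m/d}$, where $C$ depends only on $d$ and the side of $Q_0$.
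\end{lemma}

The idea behind Lemma \ref{lem:local} is that sparse representatives make the incentive to speak, $g$, uneven. Where the debate is close to even, the equilibrium conditions force any substantial unevenness to include places with $g>0$. No player can be located in such a place. The speakers must therefore be about as closely spaced as the population itself.

\section{Polarization and the indoctrination process}

The \emph{public opinion} in an equilibrium $\mu$ is the distribution $P=\mu/\mu(\Omega)$. In the indoctrination process of \citet{IL}, the successor of a person with opinion $x$ adopts opinion $y$ with probability
\[
Q(x,y)=\frac{k(x-y)\,\mu(\{y\})}{u(x)} ,
\]
and the population shares evolve by $\pi_{t+1}=\pi_tQ$. Silent opinions disappear after one generation. By Observation \ref{obs:eq}, the aggregate efforts $\mu$ remain an equilibrium without them, and we assume that every generation plays these efforts.

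On the voiced opinions, $Q$ is positive and $u(x)\mu(\{x\})Q(x,y)$ is symmetric in $x$ and $y$. Hence $\pi_t$ converges, from every initial distribution, to the \emph{long-run opinion} $\pi$ given by $\pi(\{x\})\propto u(x)\mu(\{x\})$. We compare distributions in the Wasserstein distance $W_1$.

\begin{theorem}\label{thm:dyn}
Fix $\eps>0$.
\begin{enumerate}
\item[(i)] Let $\Omega$ be a ball and $e^{-(d-1)/3}\le\delta^L<1$. With high probability, in every equilibrium, $P$ and $\pi$ are within $\eps$ of the uniform distribution on the boundary sphere.
\item[(ii)] For every opinion space $\Omega$ there is $\delta_0>0$ such that the following holds for each $\delta<\delta_0$. With high probability, in every equilibrium, $P$ and $\pi$ are within $\eps$ of the uniform distribution on $\Omega$.
\end{enumerate}
\end{theorem}

Take the unit ball, and measure polarization by the mean squared distance from the average opinion. Its large-population limit equals $1$, the largest possible value, throughout the high range. It approaches $d/(d+2)$ as exposure vanishes. So high exposure polarizes, as it does with three opinions on a line. However, the strict monotonicity found there does not survive in the limit. Every weakly continuous index of polarization has the same limit at all exposure levels in the high range.

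\section{In conclusion}

With several issues, the silent majority is a robust outcome of the indoctrination game, and it is caused by exposure. The same people, with the same costs, leave the debate to fewer than $\sqrt n$ extremists when exposure is high, and join it in numbers proportional to $n$ when exposure is low. The constants in Theorem \ref{thm:low} are not explicit, and we do not know whether the speakers then form a majority. The intermediate exposure levels, and the uniqueness of equilibrium with several issues, also remain open.

\appendix

\section{Proof of Observation \ref{obs:eq}}

\begin{proof}
The quantity $A(x_j)$ does not depend on $e_j$, and $\partial u(x_j)/\partial e_j=1$. So if another player speaks, $U_j$ is concave in $e_j$ with derivative $g(x_j)/u(x_j)^2$. A sole speaker has $g(x_j)<0$ and gains by halving his effort. This proves the characterization.

Let $T$ be the total effort, and let $L$ bound the distances between opinions. If $T>0$ and $g\le0$ at $x_i$ and $x_j$, then $|x_i-x_j|e^{-\lambda L}T\le A(x_i)+A(x_j)\le2T^2$. At an opinion with $g=0$, we have $Te^{-\lambda L}\le u=A/u\le L$. Hence, in equilibrium,
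\begin{equation}\label{eq:mass}
\tfrac12e^{-\lambda L}\max_{i,j}|x_i-x_j|\le T\le Le^{\lambda L}.
\end{equation}

For existence, restrict efforts to $[\eta,2L]$ with $\eta>0$ small. Payoffs are continuous and concave in own effort, so the restricted game has an equilibrium. An effort of $2L$ gives $g(x_j)<0$ and is not optimal. Thus $g(x_j)\le0$ for all $j$, with equality when $e_j>\eta$. The lower bound in \eqref{eq:mass} applies, so any limit point as $\eta\to0$ is an equilibrium.

Finally, as the mesh tends to zero, \eqref{eq:mass} keeps $T$ away from $0$ and $\infty$. A subsequence converges weakly to some $\nu\ne0$. Since $k$ and $b$ are Lipschitz, $u$ and $A$ converge uniformly on $\Omega$. Therefore $g_\nu\le0$ on $\Omega$ and $\int g_\nu\dd\nu=0$.
\end{proof}

\section{Proof of Observation \ref{obs:line}}

\begin{proof}
We first compute in any dimension, away from the voiced opinions. With $J(x)=\int k(x-y)|x-y|^{-1}\dd\mu(y)$, we have
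\[
\Delta u=\lambda^2u-\lambda(d-1)J,\qquad \Delta A=(d-1)J-(d+1)\lambda u+\lambda^2A .
\]
Hence
\begin{equation}\label{eq:lap}
\Delta g=(d-1)(1+2\lambda u)J-(d+1)\lambda u+\lambda^2A-2\lambda^2u^2-2|\nabla u|^2 .
\end{equation}
For $d=1$, this gives $g''<0$ wherever $g\le0$.

Suppose that an opinion $x$ is not voiced. If it lies between two consecutive voiced opinions, then $g$ vanishes at both and $g(x)\le0$. So $g$ has a nonpositive local minimum between them, contradicting $g''<0$. Otherwise, all voiced opinions lie on one side of $x$. If $y$ is the nearest, then $A(x)/u(x)=u(y)+|x-y|>u(x)$, contradicting $g(x)\le0$.
\end{proof}

\section{Proof of Theorem \ref{thm:high}}

\begin{proof}
Constants may depend on $d,\Omega,f$ and $\lambda$. Steps 1--3 apply to every equilibrium of every finite list of opinions in $\Omega$ whose mesh $\gamma$ is below a small constant $\gamma_0$.

By \eqref{eq:mass}, $u$ is bounded above and away from zero on $\Omega$, and $g$ is uniformly Lipschitz. In particular, $g\le C_1\gamma$ on $\Omega$. The functions $b(x)-|x|$ and $k(x)+\lambda|x|$ have Lipschitz gradients, which has two consequences. First, $A+C|x|^2$ is convex and $u-C|x|^2$ is concave. As $u$ is positive, bounded and Lipschitz, $g+C_0|x|^2$ is convex for some constant $C_0$. Second, near a voiced opinion $y$, the function $g$ is a positive multiple of $|x-y|$ plus a function differentiable at $y$. So the sum of $g$ and a smooth function has no local maximum at $y$.

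\step{Step 1: moderates are silent.}
In \eqref{eq:lap}, use $|\nabla u|\le\lambda u$ and the Cauchy--Schwarz bound $J\ge u^2/A$. This bounds $\Delta g$ from below by a continuous function of $(u,A)$. On $\Omega$ we have $A\le Lu$. If also $A=u^2$, then $s=\lambda u\le\lambda L\le(d-1)/3$, and the bound equals
\[
(d-1)-2s+s(d-1-3s)\ge\frac{d-1}{3}\ge\frac13 .
\]
By compactness, there is $\eta>0$ such that $\Delta g\ge1/4$ at every unvoiced point of $\Omega$ with $|g|\le\eta$.

Let $a=\min\{1/(16d),\eta/L^2\}$, and assume $C_1\gamma_0\le\eta$. We claim that on every closed ball $B(z,r)\subset\Omega$,
\begin{equation}\label{eq:barrier}
g(x)+a\,(r^2-|x-z|^2)\le C_1\gamma .
\end{equation}
Otherwise, the left side has an interior maximum that exceeds $C_1\gamma$. The maximizer is unvoiced and satisfies $|g|\le\eta$. The Laplacian there is at least $1/4-2da>0$, a contradiction. Applying \eqref{eq:barrier} to a ball centred at a speaker shows that he is within $\sqrt{C_1\gamma/a}$ of the boundary. This proves (i).

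\step{Step 2: few points are nearly indifferent.}
We claim that there are constants $\kappa,s,\eps_0>0$ with the following property. Let $x\in B(z,\rho)\subset\Omega$ with $g(x)\ge-\eps_0$, and let $v$ be a unit vector with $v\cdot(x-z)\ge|x-z|/\sqrt d$. Then
\begin{equation}\label{eq:slope}
g(x+tv)\ge g(x)+\kappa t\qquad(0\le t\le s).
\end{equation}
Indeed, for small $\gamma_0$ and $\eps_0$, \eqref{eq:barrier} gives $|x-z|\ge\rho/2$. For $s\le\rho/(2\sqrt d)$, it follows that $|x-sv-z|^2\le\rho^2-s\rho/(2\sqrt d)$. Thus $g(x-sv)\le C_1\gamma-3\kappa s$, where $\kappa=a\rho/(6\sqrt d)$. Convexity of $t\mapsto g(x+tv)+C_0t^2$ now gives
\[
\frac{g(x+tv)-g(x)}{t}\ge3\kappa-\frac{C_1\gamma+\eps_0}{s}-2C_0s .
\]
Choosing first $s$, and then $\gamma_0$ and $\eps_0$, proves the claim.

We can always take $v$ to be one of the $2d$ signed coordinate vectors. Fix such a $v$, and consider the points of $\Omega$ that satisfy \eqref{eq:slope} and $|g|\le\eps$. Two such points on a line parallel to $v$ are either within $2\eps/\kappa$ of each other or more than $s$ apart. By Fubini's theorem,
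\begin{equation}\label{eq:band}
\big|\{x\in\Omega:|g(x)|\le\eps\}\big|\le C\eps
\end{equation}
for $\eps\le\eps_0$, and hence for all $\eps>0$ after enlarging $C$.

Fix a half-open cube that contains $\Omega$ and subdivide it dyadically. The points of $\Omega$ within $2^{-j}$ of a speaker have volume at least $c2^{-jd}$ and satisfy $|g|\le C2^{-j}$. By \eqref{eq:band}, at most $C2^{j(d-1)}$ cubes of level $j$ contain a speaker.

\step{Step 3: there are few possible functions $g$.}
Let $\mathcal G$ be the nonrandom set of all functions $g$ arising from equilibria with mesh below $\gamma_0$. We show that for small $\eps$ it has an $\eps$-net $\mathcal G_\eps\subset\mathcal G$, in the supremum norm on $\Omega$, with
\begin{equation}\label{eq:net}
\ln\#\mathcal G_\eps\le C\eps^{-(d-1)/d}.
\end{equation}
It suffices to take $\eps=2^{-j_0d}$, and to encode $u$ and $A$ up to an error $C\eps$ in $C2^{j_0(d-1)}$ bits. The total effort takes $O(j_0)$ bits. It remains to encode $\varphi*\mu$ for $\varphi=k-1$ and $\varphi=b$.

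A smooth partition of unity on dyadic annuli gives $\varphi=\sum_{j\ge0}\varphi_j$ on $\{|x|\le L\}$. Here $\varphi_j$ is supported in $\{|x|\le C2^{-j}\}$, and $|D^i\varphi_j|\le C2^{j(i-1)}$ for $0\le i\le4d$. For a cube $Q$ of level $j$, put
\[
\eps_j=\eps\,2^{-|j-j_0|/2},\qquad a_Q=2^{-j}\mu(Q)/\eps_j .
\]
The function $\eps_j^{-1}\varphi_j*(\mu|_Q)$ is supported in a fixed dilate of $Q$. After $Q$ is rescaled to unit size, its $C^{4d}$ norm is at most $Ca_Q$.

Call $Q$ \emph{heavy} if $a_Q\ge1$, and discard the terms of all other cubes. By \citet{KT}, the functions on a fixed cube with $C^{4d}$ norm at most $t\ge1$ are covered by $\exp(Ct^{1/4})$ unit balls of the supremum norm. So $Ca_Q^{1/4}$ bits suffice to record $\lceil a_Q\rceil$, the term $\varphi_j*(\mu|_Q)$ up to an error $\eps_j$, and which children of $Q$ are heavy. Since $2^j\eps_j$ increases with $j$, the parent of a heavy cube is heavy. These records, read from the root, therefore identify all heavy cubes. The dilates at each level have bounded overlap, so the total error is at most $C\sum_j\eps_j\le C\eps$.

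To count the bits, write $K=2^{j_0(d-1)}$ and let $i\ge0$. At level $j_0+i$,
\[
\sum_{\text{heavy}}a_Q^{1/4}\le\sum a_Q\le CK2^{-i/2}.
\]
At level $j_0-i$, we have $\sum a_Q\le CK2^{3i/2}$, and Step 2 allows at most $CK2^{-i}$ nonzero terms. H\"older's inequality gives $\sum a_Q^{1/4}\le CK2^{-3i/8}$. Summing over the levels proves \eqref{eq:net}.

\step{Step 4: the upper bound.}
From now on $\eps=n^{-d/(2d-1)}$, so that $n\eps=\eps^{-(d-1)/d}=n^\alpha$. For $\tilde g\in\mathcal G_\eps$, the number of opinions with $|\tilde g|\le\eps$ is binomial, with mean at most $Cn^\alpha$ by \eqref{eq:band}. It exceeds $t$ with probability at most $\exp(2Cn^\alpha-t)$. By \eqref{eq:net} and a union bound, with high probability all these numbers are at most $C'n^\alpha$. The speakers of any equilibrium satisfy $g=0$, so they are all counted by a single $\tilde g$. This proves (ii).

\step{Step 5: measures on a sphere.}
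Let $\Omega=B(0,R)$, take $\rho=R$, and let $\sigma$ be the uniform distribution on the boundary $S$. For a distribution $p$ on $S$ and a kernel $\varphi$, write $\varphi[p]=\iint\varphi(x-y)\dd p(x)\dd p(y)$. Put $\bar k=k[\sigma]$, $\bar b=b[\sigma]$, and
\[
X=k[p]-\bar k,\qquad Y=b[p]-\bar b,\qquad V=\int(k*p)^2\dd\sigma-\bar k^2 .
\]

Let $\Gamma_s(x)=e^{-s|x|^2}$ and $h(s)=\Gamma_s[\sigma]$. By the Funk--Hecke formula, the eigenvalue of $\Gamma_s$ on spherical harmonics of degree $\ell$ is $h(s)q_\ell(s)$, where
\[
q_\ell(s)=I_{\ell+d/2-1}(2sR^2)\big/I_{d/2-1}(2sR^2).
\]
For $t\ge0$, the ratio $I_{t+1}/I_t$ of modified Bessel functions lies in $(0,1)$ and increases in its argument \citep{Amos}. So for $\ell\ge1$, the function $q_\ell$ increases in $s$, and $0<q_\ell\le q_1<1$. Let $p_\ell$ be the sum of the squared coefficients of $p$ in degree $\ell$. Then
\[
\mathcal E(s):=\Gamma_s[p]-h(s)=h(s)\sum_{\ell\ge1}q_\ell(s)p_\ell ,
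\]
so $\mathcal E/h$ is nonnegative and nondecreasing.

With $\omega(s)=\frac{\lambda}{2\sqrt\pi}s^{-3/2}e^{-\lambda^2/(4s)}$, the subordination formula and its derivative in $\lambda$ read
\[
k=\int_0^\infty\Gamma_s\,\omega(s)\dd s,\qquad b=\int_0^\infty\Big(\frac{\lambda}{2s}-\frac1\lambda\Big)\Gamma_s\,\omega(s)\dd s .
\]
The eigenvalues $\beta_\ell$ of $k$ thus satisfy $0<\beta_\ell\le\beta_1<\bar k$ for $\ell\ge1$. Also $X=\sum_{\ell\ge1}\beta_\ell p_\ell$ and $V=\sum_{\ell\ge1}\beta_\ell^2p_\ell$. Under the probability density $h\omega/\bar k$, the nondecreasing function $\mathcal E/h$ and the decreasing function $\frac\lambda{2s}-\frac1\lambda$ have nonpositive covariance. Hence
\begin{equation}\label{eq:XYV}
V\le\beta_1X,\qquad Y\le\bar bX/\bar k .
\end{equation}
Moreover, $X=0$ only for $p=\sigma$.

If $p$ consists of at most $M$ atoms, the diagonal terms give $\mathcal E(s)\ge1/M-Cs^{-(d-1)/2}$. Integrating $\mathcal E\omega$ over $s\ge C'M^{2/(d-1)}$ yields
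\begin{equation}\label{eq:disc}
X\ge cM^{-d/(d-1)} .
\end{equation}

For $\nu=Tp$, direct computation and Jensen's inequality give
\begin{equation}\label{eq:two}
\int g_\nu\dd\sigma=T\bar b-T^2(\bar k^2+V),\qquad \int g_\nu\dd p\le T(\bar b+Y)-T^2(\bar k+X)^2 .
\end{equation}
If $\nu$ is a continuum equilibrium, then \eqref{eq:XYV} and \eqref{eq:two} imply
\[
\frac{\bar b}{\bar k^2+\beta_1X}\le T\le\frac{\bar b}{\bar k^2+\bar kX}.
\]
So $X=0$ and $\nu=T^*\sigma$, where $T^*=\bar b/\bar k^2$. By Step 1 and Observation \ref{obs:eq}, equilibria converge to $T^*\sigma$ as $\gamma\to0$, uniformly over opinion lists and equilibria. Finally, for every $p$ and every $T$ close to $T^*$, the same inequalities give
\begin{equation}\label{eq:stable}
\int g_\nu\dd(p-\sigma)\le TX\big[\bar b/\bar k-T(2\bar k-\beta_1)\big]\le-cX .
\end{equation}

\step{Step 6: the lower bound.}
A fixed subset of $\Omega$ of volume $C\eps$ contains no opinion with probability at most $\exp(-f_{\min}Cn^\alpha)$. Take $C$ large. By \eqref{eq:net}, with high probability, each set $\{\tilde g>\eps\}\cap\Omega$ with $\tilde g\in\mathcal G_\eps$ either contains an opinion or has volume at most $C\eps$. Since $g\le0$ at all opinions, every equilibrium then has $|\{g>2\eps\}\cap\Omega|\le C\eps$. As $g$ is Lipschitz and bounded, integration along radii gives $\int g\dd\sigma\le C\eps$.

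Let $\nu=Tp$ be the image of the equilibrium $\mu$ under $y\mapsto\bar y=Ry/|y|$, and put $W=\int|y-\bar y|\dd\mu(y)$. By \eqref{eq:slope} in the radial direction, $\int g\dd p\ge\kappa W/T$. Next,
\[
\int(g-g_\nu)\dd(p-\sigma)=\int[\Psi(y)-\Psi(\bar y)]\dd\mu(y),
\]
where
\[
\Psi(y)=\int\big[b(x-y)-(u_\mu+u_\nu)(x)\,k(x-y)\big]\dd(p-\sigma)(x).
\]
The $y$-gradients of this integrand are uniformly bounded, and equicontinuous on $\{|x-y|\ge r\}$ for each $r>0$. As $\gamma\to0$, the distribution $p$ converges weakly to $\sigma$, which has no atoms. So $\nabla\Psi\to0$ uniformly in the open ball, and the integral above is $o(1)W$. Together with \eqref{eq:stable},
\[
\kappa W/T-C\eps\le\int g\dd(p-\sigma)\le-cX+o(1)W .
\]
Thus $X\le C\eps$ when the mesh is small. By \eqref{eq:disc}, there are at least $c\eps^{-(d-1)/d}=cn^\alpha$ speakers.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}

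\begin{proof}
Take $\eta$ from Lemma \ref{lem:local} and $R=R(\eta/2,d)$ from Lemma \ref{lem:flat}, and set $R_d=\sqrt d\,R$. Rescale the game by $\lambda$. The new opinion space $\lambda\Omega$ carries a density of at least $f_0=f_{\min}\lambda^{-d}$. Since $\lambda\rho\ge R_d$, it is a union of balls of radius $R_d$. Choose a maximal disjoint family of such balls. Their triples cover $\lambda\Omega$, so the family has at least $c\lambda^d|\Omega|$ members.

Each member contains a cube $Q_0$ of side $2R$, which contains a ball $B$ of radius $R$. With high probability, two things hold. By Lemma \ref{lem:sample}, the opinions resolve each of these finitely many cubes with error $C(nf_0)^{-m/d}$. By Observation \ref{obs:eq}, the function $u$ of every equilibrium is within $\eta/2$, on $\lambda\Omega$, of that of some continuum equilibrium.

Lemma \ref{lem:flat} then provides, inside each $B$, a ball $B(x,1/\eta)$ on which $|u-d|\le\eta$. By Lemma \ref{lem:local}, $B$ contains at least $cnf_0-1$ speakers. All constants depend only on $d$, and summing over the family proves the theorem.
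\end{proof}

\section{Proof of Lemma \ref{lem:bound}}

\begin{proof}
Let $U$ be the maximum of $u$ on the support of $\mu$. Every ball of radius $d$ has mass at most $Ue^{2d}$. The value $e^{-|x-y|/2}$ is at most $e^{d/2}$ times the average of $e^{-|x-\cdot|/2}$ over $B(y,d)$. Also $\int e^{-|z|/2}\dd z=2^dd!\,|B(0,1)|$. By Fubini's theorem,
\[
\int e^{-|x-y|/2}\dd\mu(y)\le Ue^{5d/2}\,\frac{2^dd!}{d^d}\le Ue^{4d}.
\]
Since $r\le8d+e^{(r-8d)/2}$ for all $r$, it follows that $A\le8d\,u+U$. At the maximizer, $U^2=A\le(8d+1)U$. So $U\le9d$, which proves the first claim.

If $g(x)\le0$ and the support is at distance at least $9d$ from $x$, then
\[
9d\le A(x)/u(x)\le u(x)\le e^{-9d/2}\cdot9de^{4d},
\]
a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem:flat}}

In this section and the next, $\lambda=1$ and constants depend only on $d$. Let $k_0=\int e^{-|x|}\dd x$ and $\Lambda=(1-\Delta)^m$. The inner product of $H^m$ is $\langle h,\psi\rangle_m=\int\psi\,\Lambda h$. The Fourier transforms of the kernels are
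\[
\hat k=k_0(1+|\xi|^2)^{-m},\qquad \hat b=\Big(\frac{d+1}{1+|\xi|^2}-1\Big)\hat k .
\]
So $\hat b\le d\,\hat k$, with equality at the origin. With $w=u+A$, we also get
\begin{equation}\label{eq:pde}
\Lambda u=k_0\mu,\qquad(1-\Delta)w=(d+1)u .
\end{equation}
In particular, $w/(d+1)$ is the convolution of $u$ with a fixed probability density.

\begin{proof}
Let $\mu$ be the continuum equilibrium, and let the radius $R$ of $B$ tend to infinity. Let $\mu'=\mu|_B$, with associated functions $u'$ and $A'$. By Lemma \ref{lem:bound}, the functions $u,A,u',A'$ are uniformly bounded and Lipschitz, unit balls have bounded mass, and
\[
|u'-\mathbf 1_Bu|+|A'-\mathbf 1_BA|\le Ce^{-\dist(\cdot,\partial B)/4}.
\]
The right side has integral $o(|B|)$ with respect to both Lebesgue measure and $\mu$. Define the bounded quantities
\[
t=\frac{k_0\,\mu(B)}{|B|},\qquad X=\frac{k_0}{|B|}\int u'\dd\mu'=\frac{\|u'\|_m^2}{|B|}.
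\]
Integrating $A\le u^2$ over $B$ gives $td\le\|u'\|_0^2/|B|+o(1)$. On the other hand, the Cauchy--Schwarz inequality, the equality $A=u^2$ on the support, and $\hat b\le d\,\hat k$ give
\[
X^2\le\frac{tk_0}{|B|}\int(u')^2\dd\mu'=\frac{tk_0}{|B|}\int A'\dd\mu'+o(1)\le td\,X+o(1).
\]
So $X\le td+o(1)$. Since $\|u'\|_m^2\ge\|u'\|_0^2+\|\nabla u'\|_0^2$, we conclude that $\|\nabla u'\|_0^2=o(|B|)$.

Fix $\ell$. By Markov's inequality, all $x\in B$ outside a set of volume $o(|B|)$ satisfy $\dist(x,\partial B)\ge\sqrt R$ and $\int_{B(x,\ell)}|\nabla u'|^2=o(1)$. For these $x$, Poincar\'e's inequality and the Lipschitz bound show that $u'$, and hence $u$, varies by $o(1)$ on $B(x,\ell)$. This remains true if $\ell$ tends to infinity slowly enough.

The convolution formula for $w$ then gives $A=d\cdot u(x)+o(1)$ on $B(x,9d)$. By Lemma \ref{lem:bound}, this ball contains a point where $A=u^2$. Thus $u(x)(u(x)-d)=o(1)$.

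It remains to bound $u(x)$ from below. Take $x'\in B$ with $|x-x'|=1$. Since $|x-y|+|x'-y|\ge1$ for all $y$,
\[
u(x)\le A(x)+eA(x')\le u(x)^2+e\,u(x')^2\le(1+e^3)u(x)^2 .
\]
So $u(x)\ge1/(1+e^3)$, and $u=d+o(1)$ on $B(x,\ell)$.
\end{proof}

\section{Proof of Lemma \ref{lem:local}}

Take $x=0$, and write $B_r$ for the open ball of radius $r$ about the origin. We use the following standard facts, where $N=N(d)$ is a large integer. For the last two, see \citet[Chapter VI]{Stein}.
\begin{enumerate}
\item[(a)] Since $m>d/2$, the space $H^m$ is a Banach algebra that embeds in $L^\infty$, and $L^1$ embeds in $H^{-m}$. The norm $\|h\|_s$ is log-convex in $s$.
\item[(b)] For $\theta\in C_c^\infty(B_3)$, write $|\theta|_N$ for its $C^N$ norm. Then $\|\theta h\|_m\le C|\theta|_N\|h\|_m$ and $\|\theta\Lambda h-\Lambda(\theta h)\|_{-m}\le C|\theta|_N\|h\|_{m-1}$.
\item[(c)] Away from the origin, the kernel of $\Lambda$ is smooth and bounded by $C|x|^{-2d-1}$. Consequently, let $r\le1$, and let $h$ be smooth on $B(y,r/2)$. If $|h|\le t$ on $\R^d$ and $|D^ih|\le tr^{-i}$ on that ball for $i\le N$, then $|\Lambda h(y)|\le Ctr^{-N}$.
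\end{enumerate}

\begin{proof}
\emph{Step 1: localization.}
Fix $\zeta\in C_c^\infty(B_5)$ equal to $1$ on $B_4$, and put
\[
v=\zeta\,(u-d),\qquad z=\zeta\,\big(w-d(d+1)\big),\qquad \phi_*=d+\Lambda\big[(1-\zeta)(u-d)\big].
\]
By \eqref{eq:pde}, $k_0\mu=\Lambda v+\phi_*$.

Both $k$ and $b$ belong to $H^{m+1/4}$, and the norms of $\zeta k(\cdot-y)$ and $\zeta b(\cdot-y)$ in this space are at most $Ce^{-|y|/2}$. By Lemma \ref{lem:bound}, $v$ and $z$ are bounded in $H^{m+1/4}$, and $u$ is bounded on $\R^d$. As $\eta\to0$, both $v$ and $z$ tend to zero uniformly, the latter by the convolution formula for $w$. By (a) and (c), for any $\eps>0$ we can therefore choose $\eta$ so that
\[
\|v\|_m\le\eps,\qquad\|z\|_m\le\eps,\qquad|\phi_*-d|\le\eps\ \text{ on }B_3 .
\]
We take $\eps$ small, depending only on $d$.

Let $F$ be the analytic function near $0$ defined by $F(0)=0$ and
\[
(d+F(t))(d+1+F(t))=d(d+1)+t .
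\]
Put $G=v-F(z)$, so that $\|G\|_m\le C\eps$. On $B_4$,
\[
-g=u(u+1)-w=G\cdot\big(2d+1+v+F(z)\big).
\]
Hence, within $B_4$, we have $G\ge0$ at the opinions and $G=0$ at the voiced opinions.

Define $\mathcal N(y)=(1-\Delta)y-(d+1)F(y)$. By \eqref{eq:pde}, $\mathcal N(z)=(d+1)G$ on $B_4$. The derivative of $\mathcal N:H^m\to H^{m-2}$ at $0$ is the isomorphism $\frac{d}{2d+1}-\Delta$. So $\mathcal N$ has a Lipschitz inverse near $0$.

\step{Step 2: the smooth part of the equilibrium.}
Call $\chi\in C_c^\infty(B_3)$ \emph{admissible} if $\|\chi G\|_m\le\sqrt\eps$. For such $\chi$, define
\[
z_\chi=\mathcal N^{-1}\big(\mathcal N(z)-(d+1)\chi G\big),\qquad
\phi_\chi=\phi_*+\Lambda\big[(1-\chi)G+F(z_\chi)\big].
\]
Since $v=G+F(z)$,
\begin{equation}\label{eq:split}
k_0\mu=\Lambda(\chi G)+\Lambda\big[F(z)-F(z_\chi)\big]+\phi_\chi ,
\end{equation}
and $\|F(z)-F(z_\chi)\|_m\le C\|\chi G\|_{m-1}$.

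Suppose that $\chi$ and $\chi'$ are admissible and equal $1$ on $B(y,r)$, where $r\le1$. On this ball, $z_\chi$ and $z_{\chi'}$ are small bounded solutions of the semilinear elliptic equation $\mathcal N=0$. After rescaling to the unit ball, their derivatives are bounded in the interior, so their difference solves a linear equation with smooth bounded coefficients. Interior estimates give, on $B(y,r/2)$ and for $i\le N$,
\[
\big|D^i[F(z_\chi)-F(z_{\chi'})]\big|\le Cr^{-i}\|z_\chi-z_{\chi'}\|_{L^\infty}\le Cr^{-i}\|(\chi-\chi')G\|_m .
\]
We can compare $z_\chi$ with the solution $0$ in the same way. By (c),
\begin{equation}\label{eq:phi}
\begin{aligned}
|\phi_\chi(y)-\phi_{\chi'}(y)|&\le Cr^{-N}\big(\|\chi G\|_m+\|\chi'G\|_m\big),\\
|\phi_\chi(y)-d|&\le Cr^{-N}\big(\eps+\|\chi G\|_m\big).
\end{aligned}
\end{equation}

\step{Step 3: an energy inequality.}
Let $\chi$ be admissible and put $a=\|\chi G\|_{m-1}$. Let $\theta$ be smooth and supported in the interior of $\{\chi=1\}$. Testing \eqref{eq:split} against $\theta\psi$, with $\psi\in H^m$, and using (b), we get
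\begin{equation}\label{eq:test}
\Big|k_0\int\theta\psi\dd\mu-\langle\theta G,\psi\rangle_m-\int\theta\psi\,\phi_\chi\Big|\le C|\theta|_N\,a\,\|\psi\|_m .
\end{equation}
Assume that $|\phi_\chi-d|\le d/4$ on the support of $\theta$, and take $\psi=\theta G$. The function $h=\theta^2G$ vanishes at the voiced opinions, so $\int h\dd\mu=0$. It is nonnegative at all opinions, and these resolve $B_3$. Thus
\[
\int h\,\phi_\chi\ge d\Big(\int|h|-2\int h_-\Big)-\frac d4\int|h|\ge\frac d4\int|h|-2d\tau\|h\|_m .
\]
Substituting in \eqref{eq:test} yields
\begin{equation}\label{eq:energy}
\|\theta G\|_m^2+\frac d4\|\theta^2G\|_{L^1}\le C|\theta|_N(a+\tau)\|\theta G\|_m .
\end{equation}
So $\|\theta G\|_m\le C|\theta|_N(a+\tau)$ and $\|\theta^2G\|_{-m}\le C|\theta|_N^2(a+\tau)^2$. Using (b), and interpolating between $H^m$ and $H^{-m}$, we obtain
\begin{equation}\label{eq:gain}
\|\theta^2G\|_m\le C|\theta|_N^2(a+\tau),\qquad
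\|\theta^2G\|_{m-1}\le C|\theta|_N^2(a+\tau)^{1+\frac1{d+1}} .
\end{equation}

\step{Step 4: iteration.}
Let $r_i=2+2^{-i}$ for $i\ge0$. Choose $\theta_i\in C_c^\infty(B_{r_i})$ equal to $1$ on $B_{(r_i+r_{i+1})/2}$, with $|\theta_i|_N\le C2^{Ni}$. Put
\[
\chi_i=\theta_i^2,\qquad a_i=\|\chi_iG\|_{m-1},\qquad E_i=\|\chi_iG\|_m .
\]
If $\chi_0,\dots,\chi_i$ are admissible, telescoping \eqref{eq:phi} gives
\begin{equation}\label{eq:tele}
|\phi_{\chi_i}-d|\le C\eps+C\sum_{l\le i}2^{Nl}E_l\quad\text{on }B_{r_{i+1}} .
\end{equation}
If, in addition, this bound is at most $d/4$ and $a_i>\tau$, then \eqref{eq:gain} with $\chi=\chi_i$ and $\theta=\theta_{i+1}$ gives
\begin{equation}\label{eq:rec}
E_{i+1}\le D^{i+1}a_i,\qquad a_{i+1}\le D^{i+1}a_i^{1+\frac1{d+1}} .
\end{equation}
Here $D$ depends only on $d$. We enlarge it so that $D\ge2^{N+1}$ and $a_0\le E_0\le D\eps$.

We claim that, up to and including the first index with $a_i\le\tau$,
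\[
a_i\le\eps D^{1-(d+1)i},\qquad E_i\le\eps D^{3-i}.
\]
This holds for $i=0$. Suppose that it holds up to $i$. For small $\eps$, the cutoffs $\chi_0,\dots,\chi_i$ are then admissible, and the bound in \eqref{eq:tele} is at most $C\eps D^3\le d/4$. If $a_i>\tau$, then \eqref{eq:rec} gives both inequalities for $i+1$, provided that $(\eps D)^{1/(d+1)}\le D^{-d-2}$. None of these conditions on $\eps$ depends on $i$ or $\tau$, so the claim follows.

The bound on $a_i$ tends to zero, so some $a_i$ is at most $\tau$. We have therefore found an admissible $\chi$, equal to $1$ on $B_2$, with
\[
\|\chi G\|_{m-1}\le\tau,\qquad|\phi_\chi-d|\le d/4\ \text{ on }B_2 .
\]

\step{Step 5: counting the speakers.}
Fix $\theta\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. By \eqref{eq:energy}, $\|\theta G\|_m\le C\tau$. So \eqref{eq:test} shows that every nonnegative $\psi\in C_c^\infty(B_1)$ that vanishes at the voiced opinions satisfies
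\[
\int\psi\le C\tau\|\psi\|_m .
\]
Let $M$ be the number of speakers in $B_1$, and let $\ell=\lceil(2M+2)^{1/d}\rceil$. Divide a fixed cube inside $B_1$ into $\ell^d$ equal cubes. At least half of them have no speaker in their interior. Place in each of these a rescaled copy of a fixed bump function of height one, and let $\psi$ be the sum. Then $\int\psi\ge c$, $\|\psi\|_0\le C$ and $\|\psi\|_{d+1}\le C\ell^{d+1}$. By (a), $\|\psi\|_m\le C\ell^m$. Hence $\ell^m\ge c/\tau$, that is, $M+1\ge c\tau^{-d/m}$.
\end{proof}

\section{Proof of Lemma \ref{lem:sample}}

\begin{proof}
Let $h\in H^m$ be supported in $Q_0$ and nonnegative at the opinions. For a cube $Q$ of side $\ell_Q$, let $[h]_Q$ be the Sobolev--Slobodeckij seminorm of order $m$ on $Q$. For disjoint cubes, $\sum[h]_Q^2\le C\|h\|_m^2$. By the Bramble--Hilbert lemma for real orders \citep{DS}, Sobolev embedding and scaling, there is a polynomial $p_Q$ of degree less than $m$ with
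\[
\sup_Q|h-p_Q|\le t_Q:=C\ell_Q^{1/2}[h]_Q .
\]

Call a dyadic subcube of $Q_0$ \emph{good} if each of its descendants $J$ levels down contains an opinion. At these opinions $p_Q\ge-t_Q$. By equivalence of norms on polynomials, $\ell_Q\sup_Q|\nabla p_Q|\le C|Q|^{-1}\int_Q|p_Q|$. Hence we can fix $J=J(d)$ so that $p_Q\ge-t_Q-\frac1{4|Q|}\int_Q|p_Q|$ throughout every good cube. Therefore
\[
\int_Qh_-\le\frac14\int_Q|h|+3|Q|t_Q .
\]

With high probability $Q_0$ is good. Starting from $Q_0$, split a cube whenever all its children are good. This ends in a partition into good cubes, each of which has an empty descendant $J+1$ levels down. Let $Z_j$ be the number of empty cubes of level $j$, and put $Z=\sum_j2^{-j(2d+1)}Z_j$. Summing over the partition,
\[
\sum|Q|t_Q\le C\Big(\sum\ell_Q^{2d+1}\Big)^{1/2}\|h\|_m\le C\sqrt Z\,\|h\|_m .
\]
So the opinions resolve $Q_0$ with error $C\sqrt Z$.

Write $n_0=nf_0$. Then $\mathbb EZ_j\le2^{jd}\exp(-cn_02^{-jd})$. The events that two disjoint cubes are empty are negatively correlated, so $\operatorname{Var}Z_j\le\mathbb EZ_j$. Summing means and standard deviations over $j$ gives
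\[
\mathbb EZ\le Cn_0^{-(d+1)/d},\qquad\sqrt{\operatorname{Var}Z}\le Cn_0^{-(d+1)/d-1/2}.
\]
By Chebyshev's inequality, $Z\le Cn_0^{-2m/d}$ with high probability.
\end{proof}

\section{Proof of Theorem \ref{thm:dyn}}

\begin{proof}
(i) By Step 5 in the proof of Theorem \ref{thm:high}, equilibria converge to $T^*\sigma$ as the mesh tends to zero. Their functions $u$ converge uniformly to a function that is constant on the sphere. So $P$ and $\pi$ both converge to $\sigma$.

(ii) By Observation \ref{obs:eq}, it suffices to prove convergence for continuum equilibria $\mu$ as $\lambda\to\infty$. In the original units, Lemma \ref{lem:bound} gives $\lambda u(x)\le Ce^{-\lambda\dist(x,\Omega)/2}$, and shows that a cube of side $1/\lambda$ has mass at most $C/\lambda$.

The interior of $\Omega$ has positive lower density at every boundary point, so the boundary has volume zero by Lebesgue's density theorem. Hence finitely many disjoint balls in $\Omega$ cover all but an arbitrarily small part of its volume. Apply Lemma \ref{lem:flat} to each ball, and consider a grid of side $1/\lambda$. On all but $o(\lambda^d)$ of the grid cubes that meet $\Omega$, we get $\lambda u=d+o(1)$ uniformly. It follows that $\lambda u\to d\cdot\mathbf 1_\Omega$ in $L^1(\R^d)$.

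The function $\lambda u$ is the convolution of $k_0\lambda^{1-d}\mu$ with the approximate identity $\lambda^dk/k_0$. So $k_0\lambda^{1-d}\mu$ converges weakly to $d$ times Lebesgue measure on $\Omega$, which proves the claim for $P$. The exceptional cubes carry mass $o(\lambda^{1-d})$, and $\lambda u$ is bounded. Reweighting by $u$ therefore leaves the normalized limit unchanged, which proves the claim for $\pi$.
\end{proof}

\end{document}
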